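# One Budget for All Inequality-Averse Objectives in Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed voting rule for Participatory Budgeting (PB) divides the budget among several rules. With $r$ objectives, an equal division matches, for each objective, the best outcome that a $1/r$ share of the budget can buy. We show that this is optimal for every fixed $r$, but that the share stops shrinking once $r$ is logarithmic in the number $n$ of voters. For approval ballots and cost satisfaction, we give a polynomial-time rule that guarantees a share of $1/(4.1\ln n+5)$ to *all* monotone, symmetric, inequality-averse welfare functions simultaneously. The guarantee loses nothing in objective value and holds for arbitrary project costs. If no project costs more than a $1/\ln^3 n$ fraction of the budget, the optimal share is $(1+o(1))/(2\ln n)$. Under the same assumption, the best ratio with which one outcome approximates the full-budget optima of all nonnegative separable concave objectives is $(4+o(1))/\ln n$. We also determine both quantities asymptotically for multiwinner voting with large committees.

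## 1 Introduction

In Participatory Budgeting (PB), residents vote on projects, and a voting rule decides which of them to fund within a budget. Rules differ in what they try to achieve. The *Greedy* rule pursues total satisfaction, and *Chamberlin–Courant* pursues the number of voters who receive something. Nash welfare, egalitarian welfare and the Gini welfare functions express further attitudes towards inequality. A city that adopts one of these objectives may do very badly on the others.

Baychkov, Brill and Utke (2026) address this problem with *mixed voting rules*, in which several rules spend parts of the budget in turn. They measure what each rule retains by a budget share: an outcome has a property "with $\alpha$-budget" if it has the property when judged against the budget $\alpha B$. Their baseline is that a rule which receives a share $\alpha$ keeps its guarantee with $\alpha$-budget. For $r$ objectives, this gives $1/r$ each. For a continuum of objectives, it gives nothing.

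We ask how many objectives one budget can serve. For any fixed number of objectives, the baseline turns out to be optimal. Yet a logarithmic share can be guaranteed to all inequality-averse objectives together. The reason is that these objectives reduce to a single chain, ordered by the satisfaction level up to which they count a voter's gains. A purchase that helps at one level helps at least as much at every higher level.

**Our Contribution.** We work with approval ballots and cost satisfaction. We first show how a chain of objectives can share a budget (Section 3). This leads to a three-stage mixed rule that completes any set of pre-selected projects (Section 4). For arbitrary costs, it guarantees every inequality-averse objective a share of $1/(2\log_2 n+5)$, or $1/(4.1\ln n+5)$ in polynomial time. The rule can be combined with the Method of Equal Shares (MES) to add proportionality.

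We then prove impossibility results of the same order (Section 5), compare outcomes against the full budget (Section 6), and treat multiwinner voting and other satisfaction functions (Section 7). The table lists the optimal worst-case guarantees. Each entry is tight up to a factor $1+o(1)$.

| | Costs at most $B/\ln^3 n$ | Unit costs, $k$ seats |
|---|---|---|
| Budget share, all inequality-averse objectives | $1/(2\ln n)$ | $1/\ln n$, for $k\ge\ln^3 n$ |
| Ratio against the full budget, all separable objectives | $4/\ln n$ | $\ln\ln k/\ln k$ |

**Related Work.** Trade-offs among a few fixed objectives in committee elections have been studied by Kocot et al. (2019), Lackner and Skowron (2020), Elkind et al. (2024), Brill and Peters (2024), and Peters, Vaish and Yadav (2026).

The closest work is on simultaneous optimization. Kumar and Kleinberg (2006) and Goel and Meyerson (2006) reduce whole classes of fair objectives to majorization, and we use the same reduction. Their method groups objectives geometrically and combines one optimum from each group. It gives logarithmic approximation ratios over convex feasible sets. For clustering, it gives a $(1+\varepsilon)$-approximation with $O(\log n/\varepsilon)$ times as many facilities; see Gupta, Moondra and Singh (2023) for current bounds. That method does not reach $\varepsilon=0$, which budget shares require. Our main theorem is exact, and its bound does not depend on the range of the costs. Our results on ratios do use geometric grouping, and there our contribution is the sharp asymptotics.

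For coverage alone, the share $1/(1+\ln n)$ is the classical guarantee of greedy set cover (Chvátal, 1979). Theorem 4 extends it, with an additive loss of $1/k$, to all inequality-averse objectives in multiwinner voting.

## 2 Preliminaries

An instance consists of voters $N=[n]$, a finite set $P$ of projects with costs $c(p)>0$, approval sets $A_i\subseteq P$, and a budget $B$. Every project has at least one supporter. An *outcome* is a set $W\subseteq P$, and it is *feasible* if $c(W)\le B$. The satisfaction of voter $i$ is $\mu_i(W)=c(A_i\cap W)$.

An instance has *small projects* if $c(p)\le B/\ln^3 n$ for all $p$. It is a *multiwinner* instance if all costs are $1$ and $B=k$ is an integer. We write $x^+=\max(x,0)$. Unless stated otherwise, $o(1)$ refers to $n\to\infty$ and is uniform over instances.

**Definition 1.** An objective $\Phi:\mathbb R_{\ge0}^n\to\mathbb R$ is *inequality-averse* if it is nondecreasing and Schur-concave. The latter means that $\Phi$ is symmetric and does not decrease when satisfaction is transferred from a better-off to a worse-off voter without reversing their order. The objective is *separable* if $\Phi(u)=\sum_i\varphi(u_i)$ for a nonnegative, nondecreasing, concave $\varphi$.

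Separable objectives are inequality-averse. They include utilitarian welfare, coverage, and all Thiele scores with nonincreasing weights. Nash, egalitarian and Gini welfare are also inequality-averse. We abbreviate $\Phi(\mu_1(W),\dots,\mu_n(W))$ to $\Phi(W)$.

**Definition 2.** An outcome $W$ is *$\alpha$-budget optimal* for $\Phi$ if $\Phi(W)\ge\Phi(T)$ for all $T$ with $c(T)\le\alpha B$. It is *$\alpha$-budget universal* if it is $\alpha$-budget optimal for every inequality-averse objective.

The *capped welfare* at level $\ell\ge0$ is
$$F_\ell(W)=\sum_{i\in N}\min\{\mu_i(W),\ell\}.$$
It is monotone and submodular in $W$. We say that $W$ *dominates* $T$ if $F_\ell(W)\ge F_\ell(T)$ for all $\ell$. This is generalized Lorenz dominance (Shorrocks, 1983).

**Observation 1.** *$W$ dominates $T$ if and only if $\Phi(W)\ge\Phi(T)$ for every inequality-averse $\Phi$.*

*Proof.* Each $F_\ell$ is inequality-averse, which gives one direction. For the other, the sum of the $j$ smallest satisfactions under $W$ equals $\max_\ell\,(F_\ell(W)-(n-j)\ell)$. So dominance makes each of these $n$ sums at least as large under $W$ as under $T$. This implies $\Phi(W)\ge\Phi(T)$ for all nondecreasing Schur-concave $\Phi$ (Marshall, Olkin and Arnold, 2011, Theorem 3.A.8). ∎

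**Example 1.** Let $k=3$. Three voters approve $\{p_1,p_2\}$ and two approve $\{p_3,p_4\}$. With two seats, welfare is maximized only by $\{p_1,p_2\}$, while coverage needs a project from each pair. The outcome $\{p_1,p_2,p_3\}$ dominates every pair of projects, so it is $2/3$-budget universal. ◇

## 3 Mixing Nested Objectives

**Definition 3.** Monotone set functions $f_1,\dots,f_s$ are *nested* if $f_{j+1}-f_j$ is monotone for every $j<s$.

Capped welfare functions, ordered by level, are nested, because $\min(u,\ell')-\min(u,\ell)$ is nondecreasing in $u$ when $\ell\le\ell'$.

Fix a pre-selected set $P_0$ and a benchmark budget $b$. The *deficit* of $W\supseteq P_0$ for $f_j$ is
$$d_j(W)=\max_{c(T)\le b}f_j(P_0\cup T)-f_j(W).$$
A *$(\gamma,\kappa)$-oracle* receives $W$ and $j$. It returns a set $Y$ with $c(Y)\le\kappa$ whose *gain* $f_j(W\cup Y)-f_j(W)$ is at least $\gamma\,d_j(W)$.

For a single objective, calling an oracle repeatedly shrinks the deficit geometrically. The next lemma shows that one purchase can do this for a whole chain.

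**Lemma 1.** *Let $f_1,\dots,f_s$ be nested, and suppose all deficits of $W$ are at most $\Delta$. With $s$ calls to a $(\gamma,\kappa)$-oracle, we can add projects of total cost at most $\kappa$ so that all deficits become at most $\Delta/(1+\gamma)$.*

*Proof.* Call the oracle for every index. Let $j$ be the *smallest* index whose gain is at least $\gamma\Delta/(1+\gamma)$, and add its set $Y$. If there is no such index, add nothing and put $j=s+1$.

For $i<j$, the oracle's guarantee gives $\gamma d_i(W)<\gamma\Delta/(1+\gamma)$, so this deficit is already small enough. For $i\ge j$, nestedness implies that adding $Y$ raises $f_i$ at least as much as $f_j$. The new deficit is therefore at most $\Delta-\gamma\Delta/(1+\gamma)=\Delta/(1+\gamma)$. ∎

We call one application of Lemma 1 a *round*. We use four standard oracles.

**Lemma 2.** *(a) Monotone functions have a $(1,b)$-oracle. Monotone submodular functions also have the following polynomial-time oracles:*

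- *(b) a $(0.63,b)$-oracle;*
- *(c) a $(\delta/(1+\delta),(\delta+\delta^2)b)$-oracle, if $0<\delta\le1$ and all projects outside $P_0$ cost at most $\delta^2b$;*
- *(d) a $(1/b,1)$-oracle, if all costs are $1$ and $b\ge1$.*

*Proof.* For (a), return an optimal $T$. For (b), apply the algorithm of Sviridenko (2004) to $Y\mapsto f_j(W\cup Y)-f_j(W)$. It maximizes a nonnegative monotone submodular function under a knapsack constraint within a factor $1-1/e>0.63$.

If the current deficit $d$ is positive, submodularity yields a project with gain at least $d/b$ per unit cost. This proves (d). For (c), add projects of highest gain per unit cost until at least $\delta b$ is spent or none remain. Adding $p$ multiplies a positive deficit by at most $e^{-c(p)/b}$. So the deficit shrinks by a factor $e^{-\delta}\le1/(1+\delta)$ or disappears. ∎

## 4 A Universal Mixed Rule

Lemma 1 alone does not give an exact guarantee in terms of $n$, since costs are arbitrary and deficits can be arbitrarily small. We therefore add two stages. The second stage removes the deficits above some level. Below that level it leaves only a coverage problem, whose deficits are integers.

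**Method 1 (Universal).** Fix $P_0$, $b$ and a $(\gamma,\kappa)$-oracle, and let $t=\lfloor\log_{1+\gamma}n\rfloor+1$. Discard the projects outside $P_0$ that cost more than $b$, and start from $W=P_0$.

1. *Capped welfare.* Starting with $\Delta=nb$, run $t$ rounds for the functions $F_\ell$ with $\ell$ in
$$J=\{\mu_i(P_0)+hb/n:\ i\in N,\ h=0,1,\dots,n\}.$$
Call the result $W_1$.

2. *Worst-off first.* Repeatedly choose a voter $i$ and a project $p\in A_i\setminus W$ minimizing $\mu_i(W)+c(p)$, and add $p$. Stop when this stage has spent at least $2b$ or no project remains. Call the result $W_2$.

3. *Coverage.* Number the voters so that $\mu_1(W_2)\le\dots\le\mu_n(W_2)$. Let $C_j(X)$ count the voters among $1,\dots,j$ who approve a project in $X\setminus W_2$. With pre-selected set $W_2$ and starting with $\Delta=n$, run $t$ rounds for $C_1,\dots,C_n$. Return the result $W_3$. ◇

The following is our main result.

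**Theorem 1.** *Consider any instance with cost satisfaction, any pre-selected set $P_0$, and any available budget $R>0$. For suitable parameters, Universal adds projects of total cost at most $R$, and its outcome dominates $P_0\cup T$ for every $T$ with $c(T)\le R/\Gamma$. Here we can take*

1. *$\Gamma=2\log_2n+5$;*
2. *$\Gamma=4.1\ln n+5$, in polynomial time;*
3. *$\Gamma=(2+o(1))\ln n$, in polynomial time, if all projects outside $P_0$ cost at most $R/\ln^3n$.*

*In particular, for $P_0=\emptyset$ and $R=B$, the outcome is feasible and $(1/\Gamma)$-budget universal.*

*Proof.* Fix $T$ with $c(T)\le b$, so that $T$ contains no discarded project. We show that $F_\ell(W_3)\ge F_\ell(P_0\cup T)$ for all $\ell$, and then choose $b$.

**Stage 1.** We claim that
$$F_\ell(P_0\cup T)-F_\ell(W_1)\le2b\qquad\text{for all }\ell\ge0.\tag{1}$$
The initial deficits are at most $nb$. By Lemma 1, the left side of (1) is at most $b$ for $\ell\in J$. For other levels, note that every $X\supseteq P_0$ satisfies
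$$F_\ell(X)-F_\ell(P_0)=\sum_{i\in N}\min\{\mu_i(X\setminus P_0),\,(\ell-\mu_i(P_0))^+\}.\tag{2}$$
If $\ell<\min J$, this sum is zero and (1) holds.

Otherwise, let $\ell'$ be the largest element of $J$ with $\ell'\le\ell$. Raising the level from $\ell'$ to $\ell$ does not decrease (2) for $X=W_1$. For $X=P_0\cup T$, it increases the term of voter $i$ only if $\mu_i(P_0)<\ell$ and $\ell'<\mu_i(P_0)+b$. In that case the definition of $J$ gives $\ell-\ell'\le b/n$. So the sum increases by at most $b$, which proves (1).

**Stage 2.** If no project remains after this stage, then $W_2\supseteq P_0\cup T$ and we are done. Otherwise, let $\ell^*$ be the value of $\mu_i(W)+c(p)$ in its last step. These minimum values never decrease, because satisfactions grow and the set of available pairs shrinks. We distinguish two cases.

*Case 1: $\ell\ge\ell^*$.* In every step of Stage 2, the chosen pair satisfies $\mu_i(W)+c(p)\le\ell$. Hence $F_\ell$ rises by at least $c(p)$. The stage spends at least $2b$, so (1) gives $F_\ell(W_2)\ge F_\ell(P_0\cup T)$.

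*Case 2: $\ell<\ell^*$.* For every voter $i$ and every remaining $p\in A_i\setminus W_2$, we have $\mu_i(W_2)+c(p)\ge\ell^*>\ell$. Thus any one additional approved project lifts a voter to the cap. Put $e_i=(\ell-\mu_i(W_2))^+$ and $e_{n+1}=0$. In the numbering of Stage 3, the $e_i$ are nonincreasing. For every $X\supseteq W_2$ without discarded projects,
$$F_\ell(X)=F_\ell(W_2)+\sum_{j=1}^n(e_j-e_{j+1})\,C_j(X).\tag{3}$$

The functions $C_j$ are monotone, submodular, nested and integer-valued. Stage 3 brings their deficits below $1$, so $C_j(W_3)\ge C_j(W_2\cup T)$ for all $j$. The coefficients in (3) are nonnegative. Therefore
$$F_\ell(W_3)\ge F_\ell(W_2\cup T)\ge F_\ell(P_0\cup T).$$

**Cost.** Stages 1 and 3 each spend at most $t\kappa$, and Stage 2 spends less than $3b$. Choose $b$ so that $2t\kappa+3b=R$.

Oracle (a) gives $R/b\le2\log_2n+5$. Oracle (b) gives $R/b\le4.1\ln n+5$, since $2/\ln1.63<4.1$. Oracle (c) with $\delta=1/\lceil\sqrt{\ln n}\,\rceil$ gives $R/b=(2+O(\delta))\ln n+O(1)$, and it applies because $R/\ln^3n\le\delta^2b$ for large $n$. The running times follow from $|J|\le n(n+1)$. ∎

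Since $P_0$ is arbitrary, Universal can complete a proportional rule. Recall that $W$ satisfies *$\sigma$-budget EJR+ up to any project* if, for every nonempty $S\subseteq N$ and every $p\in\bigcap_{i\in S}A_i\setminus W$, some $i\in S$ has $\mu_i(W)+c(p)>\sigma|S|B/n$. MES with budget $\sigma B$ satisfies this (Brill and Peters, 2023), and adding projects preserves it.

**Corollary 1.** *Let $0<\sigma<1$. Run MES with budget $\sigma B$, and then Universal with the remaining budget. This polynomial-time mixed rule satisfies $\sigma$-budget EJR+ up to any project and is $\frac{1-\sigma}{4.1\ln n+5}$-budget universal.*

## 5 Optimality of the Budget Share

Our impossibility results build on one construction. Fix positive integers $r$, $g$ and $w_1\le\dots\le w_r$, and put $w_0=0$.

**The tier instance.** All costs are $1$. There is a set $Z=\{z_1,\dots,z_r\}$ of *base* projects. Tier $j\in[r]$ consists of $g$ groups of $w_j$ voters each. Each group in tier $j$ approves $z_1,\dots,z_j$ and one *private* project of its own.

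Let $T_j$ consist of $Z$ and the private projects of tier $j$. It costs $b=g+r$, and $F_{j+1}(T_j)=F_{j+1}(Z)+gw_j$.

Suppose $W$ spends $y_i$ on the private projects of tier $i$. Under $Z$, the tiers above $j$ already reach level $j+1$. So $F_{j+1}(W)\le F_{j+1}(Z)+\sum_{i\le j}w_iy_i$. Matching $T_j$ in $F_{j+1}$ for every $j$ thus requires
$$\sum_{i\le j}w_iy_i\ge gw_j\qquad\text{for all }j\in[r].\tag{4}$$
Multiply the $j$th inequality by $1/w_j-1/w_{j+1}\ge0$, where $1/w_{r+1}:=0$, and add them up. This gives
$$\sum_{i=1}^ry_i\ge g\sum_{j=1}^r\Big(1-\frac{w_{j-1}}{w_j}\Big).\tag{5}$$

We first confirm that equal division is optimal for a fixed number of objectives.

**Proposition 1.** *For every $r$ and every $\alpha>1/r$, there are a multiwinner instance and $r$ separable objectives such that no feasible outcome is $\alpha$-budget optimal for all of them.*

*Proof.* Use the objectives $F_2,\dots,F_{r+1}$ and $w_j=g^j$. Let $B$ be the largest integer strictly below the right side of (5). Then $b/B\to1/r$ as $g\to\infty$. ∎

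The tier instance forces a factor of $\ln n$. Unequal costs force a second factor of the same size, at very low satisfaction levels. The two factors correspond to Stages 1 and 3 of Universal.

**Theorem 2.** *For every large $n$, there is an instance with $n$ voters and small projects in which a feasible $\alpha$-budget universal outcome exists only if $\alpha\le(1+o(1))/(2\ln n)$. There is also a multiwinner instance with $n$ voters and $k\ge\ln^3n$ in which one exists only if $\alpha\le(1+o(1))/\ln n$.*

*Proof.* Let $r$ be the largest integer with $4r^5e^{\sqrt r}\le n$, so $\sqrt r=(1-o(1))\ln n$. Set
$$g=w_1=r^2,\qquad w_j=\lceil(1+r^{-1/2})\,w_{j-1}\rceil\quad(2\le j\le r).$$
Then $w_r\le2r^2e^{\sqrt r}$, so the tier instance has at most $n/2$ voters. Each summand in (5) is at least $1/(1+\sqrt r)$. Hence the right side of (5) is at least $(1-o(1))\,g\ln n$, while $b=(1+o(1))g$.

Choose $k$ to be the largest integer strictly below the right side of (5), and add voters with empty ballots to reach $n$. Since $k\ge r^2\ge\ln^3n$ for large $n$, the multiwinner claim follows.

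For the first claim, add $r$ *low tiers* to the tier instance. Let $a_j=r^{j-r-1}/w_r$ for $j\in[r+1]$. Low tier $j$ has $gw_j$ new voters. They share a new base project of cost $a_j$, and each has a private project of cost $1/w_j$. Let $Z$ now contain all base projects. Then $Z$ together with the private projects of any one tier costs at most $b=g+r+1$.

Suppose $W$ dominates all outcomes of cost at most $b$, and let $y_i'$ be its spending on the private projects of low tier $i$.

*At level $j+1$,* the low private projects add at most their total cost $rg\le gw_j/r$, because each has a single supporter. So $y$ satisfies (4) with $(1-1/r)g$ in place of $g$.

*At level $a_{j+1}\le1/w_r$,* only the low tiers $1,\dots,j$ lie below the cap under $Z$. Each of their private projects adds at most $a_{j+1}$, and $W$ contains $\sum_{i\le j}w_iy_i'$ of them. On the other hand, buying all private projects of low tier $j$ adds
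$$gw_j(a_{j+1}-a_j)=(1-1/r)\,gw_j\,a_{j+1}.$$
So $y'$ also satisfies (4) with $(1-1/r)g$ in place of $g$.

Applying (5) to both $y$ and $y'$ gives $c(W)\ge(2-o(1))\,b\ln n$. Choose $B$ just below this bound, and add voters with empty ballots to reach $n$. Every project costs at most $1\le B/\ln^3n$. ∎

Inequality aversion is essential for a logarithmic bound. Take the tier instance with $g=r$ and all $w_j=1$, so that $n=r^2$. For $j\in[r]$, let the $j$th objective count the voters with satisfaction at least $j+1$. These objectives are monotone and symmetric. Matching $T_j$ in the $j$th objective requires every private project of tier $j$. So matching all of them costs at least $r^2=b\sqrt n/2$.

## 6 Comparing Against the Full Budget

Baychkov, Brill and Utke also evaluate outcomes by their utilitarian ratio, which compares welfare with the optimum for the full budget. We can ask for such a ratio for all separable objectives at once.

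**Definition 4.** An outcome $W$ has *universal ratio* $\rho$ if $\Phi(W)\ge\rho\,\Phi(T)$ for every separable objective $\Phi$ and every feasible $T$.

Let $\mathrm{opt}_\ell$ be the maximum of $F_\ell$ over feasible outcomes. On the finitely many attainable satisfaction values, every $\varphi$ from Definition 1 is a nonnegative combination of a constant and functions $\min(\cdot,\ell)$. So, for $\rho\le1$, Definition 4 is equivalent to $F_\ell(W)\ge\rho\,\mathrm{opt}_\ell$ for all $\ell$.

**Theorem 3.** *For instances with small projects, a randomized polynomial-time rule finds, with probability $1-o(1)$, a feasible outcome with universal ratio $(4-o(1))/\ln n$. For every large $n$, there is an instance with small projects in which no feasible outcome has universal ratio above $(4+o(1))/\ln n$.*

We prove the second statement here and the first in Appendix A.1.

*Proof.* Let $q=\lceil\ln^3n\rceil$ and $H_r=\sum_{j\le r}1/j$. Let $r$ be the largest integer with $qr^2H_r\le n$, so that $H_r=(\frac12-o(1))\ln n$. Put $B=qr^2$.

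For each $j\in[r]$, create $\lfloor B/j^2\rfloor$ projects of type $j$. Each costs $j^2$ and has $j$ supporters, who approve nothing else. This uses at most $BH_r\le n$ voters, and the others have empty ballots. All projects are small.

Buying all projects of type $j$ shows that $\mathrm{opt}_{j^2}\ge(1-1/q)jB$. If $W$ spends $y_i$ on type $i$, then $F_{j^2}(W)=j\sum_iy_i\min(i/j,\,j/i)$. So a universal ratio $\rho$ requires
$$\sum_iy_i\min(i/j,\,j/i)\ge\rho(1-1/q)B\qquad\text{for all }j\in[r].$$
Divide by $j$ and sum over $j$. The coefficient of $y_i$ becomes $\sum_{j\le i}1/i+\sum_{j>i}i/j^2\le2$. Hence $2B\ge\rho(1-1/q)BH_r$. ∎

## 7 Extensions

### 7.1 Multiwinner Voting

With unit costs, the third stage of Universal is unnecessary. The resulting share matches Theorem 2 asymptotically when $k\ge\ln^3 n$.

**Theorem 4.** *For every multiwinner instance, a feasible $\alpha$-budget universal outcome with $\alpha=\frac1{1+\ln n}-\frac1k$ can be computed in polynomial time.*

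*Proof.* Let $b=\lfloor\alpha k\rfloor$. We may assume $b\ge1$. Since $F_\ell$ is linear in $\ell$ between consecutive integers, it suffices to consider $\ell\in\{1,\dots,|P|\}$.

Run $\lceil(b+1)\ln n\rceil$ rounds with oracle (d). Because $(1+1/b)^{b+1}\ge e$, the deficits fall from at most $nb$ to at most $b$. Then run Stage 2 for $b$ steps. If the projects run out, we are done. Otherwise, define $\ell^*$ as before.

For $\ell\ge\ell^*$, Stage 2 raises $F_\ell$ by at least $b$. For integers $\ell<\ell^*$, every supporter of an unselected project has satisfaction at least $\ell^*-1\ge\ell$, so $F_\ell(W)=F_\ell(P)$. Finally, $|W|\le(b+1)(1+\ln n)\le k$. ∎

For polynomial-time rules, the additional objectives are asymptotically free. A rule that is $\alpha$-budget optimal for coverage alone, on all multiwinner instances, approximates set cover within $1/\alpha+1$ by trying every $k$. Approximating set cover within $(1-\varepsilon)\ln n$ is NP-hard for every fixed $\varepsilon>0$ (Dinur and Steurer, 2014). So, unless $\mathrm P=\mathrm{NP}$, even this single objective cannot be guaranteed a share of $(1+\varepsilon)/\ln n$.

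There is also a guarantee that does not depend on $n$. Let $U_b$ be the optimal utilitarian welfare with $b$ seats, and start the rounds with $\Delta=U_b$. After $\lceil(b+1)\ln(1/\varepsilon)\rceil$ rounds, each using at most one seat, every $F_\ell$ is at least its optimum for $b$ seats minus $\varepsilon U_b$.

The best universal ratio is attained by a mixed rule with equal shares, whose first stage is greedy Chamberlin–Courant. The proof is in Appendix A.2.

**Theorem 5.** *As $k\to\infty$, the best universal ratio that can be guaranteed for all multiwinner instances with $k$ seats is $(1+o(1))\ln\ln k/\ln k$. A deterministic polynomial-time mixed rule achieves it.*

### 7.2 General Satisfaction Functions

Lemma 1 does not use additivity. Let each $\mu_i$ be any monotone function from outcomes to nonnegative integers, and let $U=\sum_i\mu_i(P)\ge1$.

**Theorem 6.** *For such satisfaction functions, a feasible $1/(\log_2U+1)$-budget universal outcome exists. If every $\mu_i$ is submodular, a feasible $1/(2.1\ln U+1)$-budget universal outcome can be computed from value queries in time polynomial in the input size and $U$.*

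*Proof.* The functions $F_1,\dots,F_U$ are nested and integer-valued, and their deficits are at most $U$. After $\lfloor\log_{1+\gamma}U\rfloor+1$ rounds, no positive deficit remains. Use oracle (a) for the first claim. For the second, each $F_\ell$ is submodular, so oracle (b) applies. ∎

For cardinality satisfaction we have $U\le n|P|$, so this rule runs in polynomial time.

The dependence on $U$ cannot be avoided, even for additive functions. Let voter $j$ be the only supporter of two projects. One costs $1/n$ and gives satisfaction $3^j$. The other costs $1$ and gives $2\cdot3^j$. At level $3^{j+1}$, adding voter $j$'s expensive project to the set of all cheap projects gains $2\cdot3^j$. All other expensive projects together gain less than $3^j$. So dominating every outcome of cost at most $2$ requires all $n$ expensive projects, and $n=\Theta(\log U)$.

## 8 Conclusion

Dividing the budget equally is the best way to serve a fixed number of objectives in the worst case. Under cost satisfaction, however, one outcome can serve all inequality-averse objectives with a share of order $1/\log n$, and this order is optimal. In this sense, the choice among these objectives is worth at most a logarithmic factor of the budget.

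We determined the leading constants for small projects and for large committees. For unrestricted costs we did not: the optimal factor $\Gamma$ lies between $(2-o(1))\ln n$ and $2\log_2n+5$. Our worst-case shares are also small for elections of realistic size. The instances that force them have many tiers of very different sizes, so it would be worthwhile to measure the attainable share on real PB data.

## References

- A. Baychkov, M. Brill and M. Utke. 2026. Mixed Voting Rules for Participatory Budgeting. arXiv:2606.23320.
- S. Boucheron, G. Lugosi and P. Massart. 2013. *Concentration Inequalities.* Oxford University Press.
- M. Brill and J. Peters. 2023. Robust and Verifiable Proportionality Axioms for Multiwinner Voting. *ACM EC.*
- M. Brill and J. Peters. 2024. Completing Priceable Committees: Utilitarian and Representation Guarantees for Proportional Multiwinner Voting. *AAAI.*
- G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. 2007. Maximizing a Submodular Set Function Subject to a Matroid Constraint. *IPCO.*
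- C. Chekuri, J. Vondrák and R. Zenklusen. 2010. Dependent Randomized Rounding via Exchange Properties of Combinatorial Structures. *FOCS.*
- V. Chvátal. 1979. A Greedy Heuristic for the Set-Covering Problem. *Mathematics of Operations Research* 4.
- I. Dinur and D. Steurer. 2014. Analytical Approach to Parallel Repetition. *STOC.*
- E. Elkind, P. Faliszewski, A. Igarashi, P. Manurangsi, U. Schmidt-Kraepelin and W. Suksompong. 2024. The Price of Justified Representation. *ACM Transactions on Economics and Computation* 12.
- A. Goel and A. Meyerson. 2006. Simultaneous Optimization via Approximate Majorization for Concave Profits or Convex Costs. *Algorithmica* 44.
- S. Gupta, J. Moondra and M. Singh. 2023. Balancing Notions of Equity: Trade-offs Between Fair Portfolio Sizes and Achievable Guarantees. arXiv:2311.03230.
- M. Kocot, A. Kolonko, E. Elkind, P. Faliszewski and N. Talmon. 2019. Multigoal Committee Selection. *IJCAI.*
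- A. Kumar and J. Kleinberg. 2006. Fairness Measures for Resource Allocation. *SIAM Journal on Computing* 36.
- M. Lackner and P. Skowron. 2020. Utilitarian Welfare and Representation Guarantees of Approval-Based Multiwinner Rules. *Artificial Intelligence* 288.
- A. W. Marshall, I. Olkin and B. C. Arnold. 2011. *Inequalities: Theory of Majorization and Its Applications*, 2nd edition. Springer.
- D. Peters, R. Vaish and J. Yadav. 2026. Finding Representative and Approximately Efficient Committees. arXiv:2609.07554.
- A. F. Shorrocks. 1983. Ranking Income Distributions. *Economica* 50.
- M. Sviridenko. 2004. A Note on Maximizing a Submodular Set Function Subject to a Knapsack Constraint. *Operations Research Letters* 32.

## A Omitted Proofs

### A.1 The Rule in Theorem 3

Put $\Lambda=\ln n$, $\varepsilon=1/\ln\Lambda$ and $\ell_0=\varepsilon B/n$. The *grid* consists of the levels $\ell_0(1+\varepsilon)^h$ for $h=0,1,\dots$, up to the first one that is at least $B$. It has $O(\Lambda/\varepsilon)$ elements. Divide it into $K=\lceil\sqrt\Lambda\,\rceil$ blocks of consecutive levels, so that $\ln\ell$ varies by at most $\omega=(1+o(1))\Lambda/K$ within each block.

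**Step 1: a fractional outcome for each block.** For $x\in[0,1]^P$, define
$$G_\ell(x)=\sum_{i\in N}\min\Big\{\ell,\ \sum_{p\in A_i}x_p\min(c(p),\ell)\Big\}.$$
This function is concave in $x$ and agrees with $F_\ell$ at integral points. Let $x^\ell$ maximize it subject to $\sum_pc(p)x_p\le B$, which is a linear program. Its value $v_\ell$ is at least $\mathrm{opt}_\ell$, and it is positive unless $P$ is empty. Since $G_\ell(x)$ is nondecreasing in $\ell$ and $G_\ell(x)/\ell$ is nonincreasing,
$$G_\ell(x^m)\ge v_m\min(1,\ell/m).\tag{6}$$

Fix a block. Let $\psi$ be the least nondecreasing concave function with $\psi(0)=0$ and $\psi(m)\ge v_m$ for all $m$ in the block. It is piecewise linear and eventually constant. Every breakpoint $m$ lies in the block and satisfies $\psi(m)=v_m$.

Let $\theta(\ell)=\ell\psi'(\ell)/\psi(\ell)$, and let $\lambda_m$ be the downward jump of $\theta$ at the breakpoint $m$. The slope of $\psi$ drops by $\lambda_mv_m/m$ at $m$, so
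$$\psi(\ell)=\sum_m\lambda_mv_m\min(1,\ell/m).$$

The function $\theta$ equals $1$ before the first breakpoint and $0$ after the last. On each linear piece,
$$\frac{d\theta}{d\ln\ell}=\theta(1-\theta)\le\frac14.$$
Hence $\lambda:=\sum_m\lambda_m\le1+\omega/4$. The vector $y=\sum_m(\lambda_m/\lambda)x^m$ has cost at most $B$. By concavity and (6),
$$G_\ell(y)\ge\frac{v_\ell}{1+\omega/4}\qquad\text{for every }\ell\text{ in the block.}\tag{7}$$

**Step 2: rounding.** We use the continuous-time argument of Calinescu et al. (2007). As in Chekuri, Vondrák and Zenklusen (2010), we first select the projects with large gains.

Let $q=\lceil\Lambda/\varepsilon^4\rceil$. For each grid level $\ell$, greedily select $q$ projects by their absolute gain in $F_\ell$, or all projects if there are fewer. Let $S$ be the union of these selections. By submodularity, adding one project to a superset of $S$ raises $F_\ell$ by at most $F_\ell(S)/q$. Since projects are small, $c(S)=O(B/(\Lambda\varepsilon^5))\le\varepsilon B$ for large $n$.

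For each block, let every project $p$ arrive independently after an exponential time of rate $y_p$. Let $X_\tau$ consist of $S$ and the projects that have arrived by time $\tau$. We claim that every set $X$ satisfies
$$\sum_{p\notin X}y_p\big(F_\ell(X\cup\{p\})-F_\ell(X)\big)\ge G_\ell(y)-2F_\ell(X).\tag{8}$$

Consider a voter $i$ with $u=\mu_i(X)$, and let $z\le\ell$ be her term in $G_\ell(y)$. If $u\ge\ell$, she contributes $0$ to the left side and $z-2\ell<0$ to the right. If $u<\ell$, she contributes
$$\sum_{p\in A_i\setminus X}y_p\min(c(p),\ell-u)\ge(1-u/\ell)(z-u)\ge z-2u$$
to the left side. This proves (8).

By (8), $\frac{d}{d\tau}\mathbb E F_\ell(X_\tau)\ge G_\ell(y)-2\,\mathbb E F_\ell(X_\tau)$. Stop at $\tau=(1-5\varepsilon)/K$. For $\ell$ in the block, (7) shows that $V=F_\ell(X_\tau)$ satisfies
$$\mathbb EV\ge\frac{1-e^{-2\tau}}2\cdot\frac{v_\ell}{1+\omega/4}=\frac{4-o(1)}\Lambda\,v_\ell.$$

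For $p\notin S$, let $V_p=F_\ell(X_\tau\setminus\{p\})$, which does not depend on the arrival of $p$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives $\operatorname{Var}V\le\sum_p\mathbb E(V-V_p)^2$. Here $0\le V-V_p\le F_\ell(S)/q\le\mathbb EV/q$, and $\sum_p(V-V_p)\le V$ by submodularity. So $\operatorname{Var}V\le(\mathbb EV)^2/q$.

By Chebyshev's inequality, $V<(1-\varepsilon)\mathbb EV$ has probability at most $\varepsilon^2/\Lambda$. Hence, with probability $1-O(\varepsilon)$, the union of the sets $X_\tau$ over all blocks achieves the ratio $(4-o(1))/\Lambda$ at every grid level. Levels between grid points lose at most another factor $1+\varepsilon$. For $\ell\ge B$, we have $\mathrm{opt}_\ell=\mathrm{opt}_B$.

The cost of the arrivals, summed over all blocks, has mean at most $(1-5\varepsilon)B$ and variance at most $B^2/\Lambda^3$. So it is at most $(1-4\varepsilon)B$ with probability $1-o(1)$.

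**Step 3: levels below $\ell_0$.** Call a project *cheap* if it costs at most $\ell_0$. For each voter, select her approved cheap projects until they give her satisfaction at least $\ell_0$ or none remain. The union $S_0$ costs at most $2n\ell_0=2\varepsilon B$.

Let $C(X)$ count the voters who approve a project in $X$ that is not cheap. Oracle (c) with $b=B$ and $\delta=\varepsilon/2$ gives a set $Y$ with $c(Y)\le\varepsilon B$ and $C(Y)\ge(\varepsilon/3)C(T)$ for all feasible $T$.

Let $W$ be the union of $S$, all arrivals, $S_0$ and $Y$. For $\ell<\ell_0$ and feasible $T$,
$$F_\ell(T)\le F_\ell(S_0)+\ell\,C(T)\le(1+3/\varepsilon)\,F_\ell(W),$$
because $F_\ell(W)\ge\ell\,C(Y)$. For large $n$, this ratio is better than $4/\Lambda$. The costs of the four parts add up to at most $B$ with probability $1-o(1)$. ∎

### A.2 Proof of Theorem 5

**The rule.** Let $D=\lceil\ln k/(\ln\ln k)^2\rceil$ and $L=\lceil\ln k/\ln D\rceil$. Then $L=(1+o(1))\ln k/\ln\ln k$ and $D=o(L)$. There is one stage for each $m\in\{1,D,\dots,D^{L-1}\}$. It adds $s=\lfloor k/L\rfloor$ projects greedily by their gain in $F_m$, stopping early if none remain.

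Let $T$ attain $\mathrm{opt}_{Dm}$, and let $X$ be the current selection. The gains in $F_m$ of the projects in $T\setminus X$ sum to
$$\sum_{i:\ \mu_i(X)<m}\mu_i(T\setminus X)\ \ge\ F_{Dm}(T)-D\,F_m(X).$$
Indeed, a voter with $\mu_i(X)\ge m$ contributes at most $0$ to the right side. Any other voter contributes at most $\mu_i(T)-\mu_i(X)$.

Since $|T|\le k$, each step multiplies a positive gap $\mathrm{opt}_{Dm}-D\,F_m(X)$ by at most $1-D/k$. So for $m\le\ell\le Dm$, the final outcome $W$ satisfies
$$F_\ell(W)\ge F_m(W)\ge\frac{1-e^{-Ds/k}}D\,\mathrm{opt}_{Dm}\ge\frac{1-o(1)}L\,\mathrm{opt}_\ell.$$
These intervals cover $[1,k]$. On feasible outcomes, $F_\ell=\ell F_1$ for $\ell<1$ and $F_\ell=F_k$ for $\ell>k$.

**The impossibility.** Let $M=\lceil\ln\ln k\rceil$, $Q=M\lceil\ln k\rceil$ and $r=\lfloor\ln k/\ln Q\rfloor+1$. Then $r=(1+o(1))\ln k/\ln\ln k$.

For $i=0,\dots,r-1$, create $\lceil k/Q^i\rceil\le2k/Q^i$ parties of type $i$. Each has $M^i$ voters, who approve exactly the party's own $Q^i$ projects. Selecting $k$ projects of type $j$ shows that $\mathrm{opt}_{Q^j}\ge kM^j$.

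If a feasible $W$ contains $y_i$ projects of type $i$, then
$$F_{Q^j}(W)\le\sum_{i\le j}y_iM^i+\sum_{i>j}\frac{2k}{Q^i}\,M^iQ^j.$$
Divide by $kM^j$ and average over $j=0,\dots,r-1$. Since $\sum_iy_i\le k$, some level has ratio at most
$$\frac M{(M-1)\,r}+\frac{2M}{Q-M}=\frac{1+o(1)}r.\qquad∎$$
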